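# Optimal a priori bounds for preconditioners and matrix-vector products in interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

For constraints with orthonormal rows, and for iterates in a wide neighborhood of the central path (parameter $\sigma$) that have not passed a geometric stopping test (tolerance $\epsilon$), Jarre bounded the condition number of the normal equations by $K^2$, where $K=n/(\sigma\epsilon)$. This paper determines how much can be gained under the same assumptions by methods that access the constraints through exact matrix-vector products. For linear programs, the best bound for a preconditioner built from $k$ products is $K^2/(k+1)^2$, with an asymptotically sharp constant. Solving one system to relative error $\delta$ in the energy norm takes, in the worst case, of the order of $\min\{m,(K\ln\frac1\delta)^{1/2}\}$ products for linear programs and $\min\{m,(K\ln\frac1\delta)^{2/3}\}$ products for semidefinite programs. Here $\epsilon,\delta\le\frac12$, and the number $m$ of constraints is at most half the dimension. The lower bounds apply to all adaptive randomized methods. The optimal orders are also found for methods that only multiply by the normal matrix.

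**Key words:** Condition number, interior-point method, preconditioner, lower bound.

## 1 Introduction

Jarre [5] showed that stopping an interior-point method according to the angle between $x$ and $s$ keeps the condition number of the normal matrix $M$ below $K^2$, and that this bound is asymptotically sharp. The usual estimate then guarantees relative error $\delta$ after $O(KL)$ conjugate gradient (CG) steps, where $L=\ln(1/\delta)$. The example in [5] is a diagonal system of order two, however. It does not show that preconditioning is ineffective, or that the systems are hard to solve.

Both questions are settled below for methods based on matrix-vector products. The assumptions are those of [5] with orthonormal rows. For $\epsilon,\delta\le\frac12$ and $m$ at most half the dimension, the worst-case number of products for one system has the order of the minimum of $m$ and the following entry.

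| available products | linear programs | semidefinite programs |
|---|---|---|
| with $M$ only | $K^{2/3}L^{1/3}$ | $K^{4/5}L^{3/5}$ |
| with $A$ and $A^T$ | $K^{1/2}L^{1/2}$ | $K^{2/3}L^{2/3}$ |

Plain CG attains the first row, and CG with a low-rank preconditioner attains the second.

Preconditioners of this type are known. For linear programs they were analyzed by Baryamureeba, Steihaug and Zhang [2]. Related ones for semidefinite programs are due to Toh and Kojima [9] and to Zhang and Lavaei [11]. What is new here is the a priori bound and its optimality among all preconditioners.

The effect of outlying eigenvalues on CG is classical [1]. The work closest to the first row is that of Liu et al. [6], who determine the gradient complexity of quadratic functions with a bounded Schatten norm up to logarithmic factors. Their exponents correspond to the powers of $K$ in that row. The bounds below have no logarithmic gap and give the dependence on $\delta$.

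The second row is the main result. Its lower bound does not follow from bounds for products with $M$, since the method knows which variables are badly scaled. Moreover, the stopping test limits the number of such variables, so a hard system is needed whose dimension is proportional to the number of products. The tight randomized lower bounds of Dereziński, Epperly and Meyer [4] and of Shamir [7] use at least quadratic dimension. Those of Braverman et al. [3] and of Wu and Fang [10] use linear dimension, but lose logarithmic factors. Lemma 3 below has neither drawback.

Section 2 treats linear programs, and Section 3 carries the results over to semidefinite programs.

### 1.1 Notation

Vector norms are Euclidean, $e$ is the all-ones vector, and $e_i$ is the $i$-th unit vector. The Frobenius norm is $\|\cdot\|_F$, and $X\bullet S=\mathrm{trace}(XS)$. For positive definite $M,H$, let $\|u\|_M^2=u^*Mu$ and $\mathrm{cond}(M,H)=\mathrm{cond}(H^{-1/2}MH^{-1/2})$. A *$\delta$-solution* of $Mu=f$ is a vector $u$ with
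$$\|u-M^{-1}f\|_M\le\delta\|M^{-1}f\|_M .$$
Throughout, $\sigma\in(0,1]$, $\epsilon,\delta\in(0,\frac12]$, and
$$K:=\frac{n}{\sigma\epsilon}\ge 2n,\qquad L:=\ln\frac1\delta .$$
The relation $a\lesssim b$ means that $a\le b$ up to an absolute constant factor, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2 Linear programming

Consider the problem
$$\min\ c^Tx\mid Ax=b,\quad x\ge0,$$
with $A\in\mathbb R^{m\times n}$. The preprocessing in [5] achieves $AA^T=I$, $Ac=0$ and $\|b\|=\|c\|=1$. At an iterate $(x,y,s)$ with $x,s>0$, the search direction is obtained from
$$M\Delta y=rhs,\qquad M:=AD^2A^T,\qquad D=\mathrm{Diag}(d),\quad d_i^2=x_i/s_i. \tag{1}$$
Let $\mu=x^Ts/n$. For a feasible iterate and a target value $\mu_+<\mu$, the right-hand side is $rhs=Ax-\mu_+A\,\mathrm{Diag}(s)^{-1}e$.

### 2.1 Admissible systems

A pair $x,s>0$ is called *admissible* if
$$x_is_i\ge\sigma\mu\quad(1\le i\le n)\qquad\text{and}\qquad x^Ts\ge\epsilon\|x\|\|s\|.$$
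The second condition says that the angle test of [5] is not yet strictly satisfied. System (1) is admissible if, in addition, $AA^T=I$.

The first lemma is obtained by summing the componentwise estimates of [5].

**Lemma 1:** Every admissible pair satisfies $\mathrm{trace}(D^2)\,\mathrm{trace}(D^{-2})\le K^2$.

**Proof:** Since $d_i^2\le x_i^2/(\sigma\mu)$ and $d_i^{-2}\le s_i^2/(\sigma\mu)$, the product is at most $\|x\|^2\|s\|^2/(\sigma\mu)^2\le K^2$. □

All examples below use the following partial converse, which extends the example in [5].

**Lemma 2:** Let $q<n$, and let $d>0$ satisfy $d_i=1$ for $i>q$ and
$$\tau(d):=\max\Big\{\sum_{i\le q}d_i^2,\ \sum_{i\le q}d_i^{-2}\Big\}\le(1-\epsilon)\Big(1-\frac qn\Big)K .$$
Put $x_i=\sqrt\sigma\,d_i$ and $s_i=\sqrt\sigma/d_i$ for $i\le q$, and $x_i=s_i=1$ for $i>q$. Then $x,s$ is admissible. The bound on $\tau(d)$ holds in particular if $q\le n/4$ and $\tau(d)\le3K/8$.

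**Proof:** Here $\mu\le1$, so $x_is_i\ge\sigma\mu$. Furthermore,
$$\epsilon\|x\|\|s\|\le\epsilon\sigma\tau(d)+\epsilon(n-q)\le n-q\le x^Ts.\qquad\square$$

A *method* receives $x$, $s$, $rhs$ and all parameters. It may be randomized and may choose its products adaptively. Arithmetic is exact, and only products are counted.

Let $N_A$ be the least number such that some method, using at most $N_A$ products with $A$ or $A^T$, returns a $\delta$-solution with probability at least $\frac12$ for every admissible system and every right-hand side. Define $N_M$ in the same way for products with $M$. Both numbers depend on $m,n,\sigma,\epsilon,\delta$. They refer to a single system, with no information about $A$ left over from earlier iterations.

### 2.2 Bounds for preconditioned systems

The lower bounds use a standard property of a Haar distributed orthogonal or unitary matrix $Q$ of order $h$; compare [3] and [4, Theorem 3.1]. A *query* is a product with $Q$ or $Q^*$.

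After $k$ queries, the answers determine a subspace $\mathcal V_k$ of dimension $h-k$, its image $Q\mathcal V_k$, and the restriction of $Q$ to $\mathcal V_k^\perp$. Known components can be removed from a query, and a redundant query can be replaced by a new one. Each query may therefore be assumed to have one of two forms:

* *forward:* a unit vector $v\in\mathcal V_k$ is chosen, and $w=Qv$ is returned;
* *backward:* a unit vector $w\in Q\mathcal V_k$ is chosen, and $v=Q^*w$ is returned.

In both cases $\mathcal V_{k+1}=\mathcal V_k\cap v^\perp$. The property is:

**(H)** Given the first $k$ answers, $Q:\mathcal V_k\to Q\mathcal V_k$ is a Haar distributed isometry. In particular, the next answer is uniform on the unit sphere of $Q\mathcal V_k$ or $\mathcal V_k$, respectively.

This follows by induction, since conditioning on $Qv=w$ preserves invariance under all isometries of $Q\mathcal V_k$ that fix $w$. For a randomized method, (H) is applied with its random choices fixed.

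**Theorem 1:** Let $0\le k<n$ and $p=k+1$.

(a) For every admissible system, $k$ columns of $A$, selected from $x,s$ alone, yield a positive definite matrix $H$ with
$$\mathrm{cond}(M,H)\le\frac{n^2}{(k+1)^2\sigma^2\epsilon^2}.$$
The matrix $H$ is a multiple of $I$ plus a matrix of rank at most $k$.

(b) Assume that $t:=(1-\epsilon)(1-2p/n)K/p-1\ge1$. Consider any method that is given $x,s$, forms at most $k$ products with $A$ or $A^T$, and returns a positive definite matrix $H$. Then there is an admissible system with $m=2p$ for which $\mathrm{cond}(M,H)\ge t^2$ with probability at least $\frac12$.

The ratio of the two bounds tends to 1 as $\min\{n/p,1/\epsilon\}\to\infty$. For $k=0$, the bound is that of [5].

**Proof:** (a) Order the variables so that $d_1\ge\dots\ge d_n$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\sum_{j=0}^k\frac{d_{j+1}}{d_{n-k+j}}\le\Big(\sum_{j=0}^kd_{j+1}^2\Big)^{1/2}\Big(\sum_{j=0}^kd_{n-k+j}^{-2}\Big)^{1/2}\le K. \tag{2}$$
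Choose $j$ for which the term on the left is smallest, and hence at most $K/p$. Let $\hat D$ arise from $D$ by replacing $d_{j+1},\dots,d_{n-k+j}$ with $\theta:=d_{n-k+j}$. Then
$$H:=A\hat D^2A^T=\theta^2I+A(\hat D^2-\theta^2I)A^T$$
involves at most $k$ columns of $A$, and $H\preceq M\preceq(K/p)^2H$.

(b) Apply Lemma 2 with $q=2p$, taking $d_i^2=t$ on the first $p$ coordinates and $d_i^2=1/t$ on the next $p$. This is allowed because $\tau(d)\le p(t+1)$. Let $A=[Q,\,0]$, with $Q$ Haar orthogonal of order $2p$.

The space $\mathcal V_k$ has dimension $p+1$. It therefore contains a unit vector $u_+$ supported on the first block and a unit vector $u_-$ supported on the second. The vectors $y_\pm=Qu_\pm$ satisfy $y_\pm^TMy_\pm=t^{\pm1}$.

Given the answers, $H$ is fixed, and by (H) the vectors $y_+,y_-$ are exchangeable. With probability at least $\frac12$ we thus have $y_+^THy_+\le y_-^THy_-$, and then
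$$\mathrm{cond}(M,H)\ge\frac{y_+^TMy_+}{y_+^THy_+}\cdot\frac{y_-^THy_-}{y_-^TMy_-}\ge t^2 .$$
Since this probability bound holds on average over $Q$, it holds for some fixed $Q$. □

### 2.3 A hard linear system

Theorem 1 concerns preconditioners that are given as explicit matrices. To cover arbitrary solution methods, the following lemma is needed.

**Lemma 3:** Let $N\ge2$ be an integer, $h=4N$, $\ell\ge1$ and $\rho=\exp(-\ell/h)$. Let $Q$ be Haar unitary of order $h$, let $f\in\mathbb C^h$ be a fixed unit vector, and put
$$B:=(I-\rho Q)(I-\rho Q)^* .$$
Any method with at most $N-2$ queries returns an $\exp(-12\ell)$-solution of $Bu=f$ with probability at most $\frac14$.

**Proof:** The proof repeatedly uses subharmonicity: if $F$ is a scalar or vector function that is holomorphic near the closed unit disc, and $\zeta$ is uniform on the unit circle, then
$$\mathbb E\ln\|F(\zeta)\|\ge\ln\|F(0)\|. \tag{3}$$

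Let $z=(I-\rho Q)^{-1}f$, and let $z_k$ be its orthogonal projection onto $\mathcal V_k$. For the output $u$, put $\hat z=(I-\rho Q^*)u$. The relative error of $u$ in the $B$-norm equals $\|\hat z-z\|/\|z\|$. Append the two queries $Q^*u$ and $Q\hat z$. Then $\hat z\perp\mathcal V_N$, so the relative error is at least $\|z_N\|/\|z\|$. It suffices to show that
$$\mathbb E\ln\big(\|z\|/\|z_N\|\big)\le3\ell, \tag{4}$$
because the logarithm is nonnegative and Markov's inequality applies.

*Step 1: The reduced system.* We construct a vector $r_k\in\mathcal V_k$ and a linear map $G_k:Q\mathcal V_k\to\mathcal V_k$, both determined by the first $k$ answers, with
$$z_k=r_k+G_kQz_k,\qquad\|G_k\|_2\le\rho. \tag{5}$$
Start with $r_0=f$ and $G_0=\rho I$. In the inductive step, the index $k$ is dropped and a prime marks the index $k+1$.

Suppose that the next query reveals $Qv=w$. Let $P$ be the orthogonal projection onto $\mathcal V'$, and put $a=v^*r$ and $\gamma=v^*Gw$. Note that $|\gamma|\le\rho<1$. Write $z_k=\xi v+z_{k+1}$. The $v$-component of (5) reads $(1-\gamma)\xi=a+v^*GQz_{k+1}$. Eliminating $\xi$ gives the equation in (5) for $k+1$, with
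$$r'=Pr+\frac{a\,PGw}{1-\gamma},\qquad G'g=PG\big(g+\xi(g)w\big),\quad\text{where }\ \xi(g):=\frac{v^*Gg}{1-\gamma}.$$
For $g\in Q\mathcal V'$ these definitions imply
$$G\big(g+\xi(g)w\big)=G'g+\xi(g)v. \tag{6}$$
Taking norms gives $\|G'g\|^2+|\xi(g)|^2\le\rho^2(\|g\|^2+|\xi(g)|^2)$. Hence $\|G'\|_2\le\rho$.

By (H), the answer may be multiplied by an independent uniform phase without changing its distribution. Replace $w$ by $\zeta w$ in a forward query, and $v$ by $\bar\zeta v$ in a backward query. In both cases $P$ is unchanged, $\gamma$ becomes $\zeta\gamma$, the map $vw^*$ becomes $\bar\zeta vw^*$, and $r'$ becomes
$$r'(\zeta)=Pr+\frac{\zeta a\,PGw}{1-\zeta\gamma}. \tag{7}$$
The logarithms in the next two steps are bounded above, so their expectations are defined. Expectation given the first $k$ answers is denoted by $\mathbb E_k$.

*Step 2: The determinant.* Let $|\det|$ denote the product of the singular values. By (6), the map $G-vw^*$ sends $g+\xi(g)w$ to $G'g\in\mathcal V'$. It sends $w$ to a vector with $v$-component $\gamma-1$. After a change of basis with determinant one it is therefore block triangular, and
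$$|\det(G-vw^*)|=|1-\gamma|\,|\det G'|.$$
Now average over the phase. The mean of $\ln|1-\zeta\gamma|$ is zero. By (3), the mean of $\ln|\det(G-\bar\zeta vw^*)|$ is at least $\ln|\det G|$. Consequently,
$$\mathbb E\ln|\det G_k|\ge\ln|\det G_0|=-\ell. \tag{8}$$

*Step 3: The residual.* Let $\nu=h-k\ge3$. We claim that
$$\mathbb E_k\ln\|r'\|^2\ge\ln\|r\|^2-\frac{2\,(1-\ln|\det G|)}{\nu-2}. \tag{9}$$
The squared moduli of the coordinates of a uniform unit vector in $\mathbb C^\nu$ are uniform on the simplex. The sum of $j$ of them has a $\mathrm{Beta}(j,\nu-j)$ distribution, and its expected logarithm is $-\sum_{i=j}^{\nu-1}1/i$.

In a backward query $v$ is uniform. Then (3) and (7) give
$$\mathbb E_k\ln\|r'\|^2\ge\mathbb E_k\ln\|Pr\|^2=\ln\|r\|^2-\frac1{\nu-1},$$
which implies (9).

In a forward query $v$ is fixed. Choose a unit vector $\tilde v\in\mathcal V'$ of which $Pr$ is a multiple, and let $\Pi$ be the orthogonal projection onto $\mathcal V'\cap\tilde v^\perp$. For $|\zeta|=1$, the vector (7) has the same norm as
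$$F(\zeta)=\Big(\tilde v^*r+\frac{\zeta a\,\tilde v^*Gw}{1-\zeta\gamma},\ \ \frac{a\,\Pi Gw}{1-\zeta\gamma}\Big).$$
A factor $\zeta$ has been dropped from the second component. Since $\|\Pi Gw\|\le1$,
$$\|F(0)\|^2=\|Pr\|^2+|a|^2\|\Pi Gw\|^2\ge\|r\|^2\|\Pi Gw\|^2 .$$

Let $\pi_1,\dots,\pi_{\nu-2}$ be the largest singular values of $\Pi G$; the other two are zero. Interlacing and $\|G\|_2\le1$ give $\prod_i\pi_i\ge|\det G|$. In a basis of right singular vectors, put $\beta=\sum_{i\le\nu-2}|w_i|^2$. By concavity,
$$\ln\|\Pi Gw\|^2\ge\ln\beta+\sum_{i\le\nu-2}\frac{|w_i|^2}{\beta}\ln\pi_i^2 .$$
Each weight $|w_i|^2/\beta$ has mean $1/(\nu-2)$, and $\mathbb E_k\ln\beta\ge-2/(\nu-2)$. Together with (3), this proves (9).

In each of the first $2N-1$ queries we have $\nu-2\ge2N$. Thus (8) and (9) show that, however the queries are chosen,
$$\mathbb E\ln\|r_k\|^2\ge-2(1+\ell)\qquad(0\le k\le2N-1). \tag{10}$$

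*Step 4: The error.* Continue with the forward queries $v_k=r_k/\|r_k\|$ for $N\le k\le2N-1$. These are orthonormal vectors in $\mathcal V_N$. By (5),
$$v_k^*z=v_k^*\big(I-G_kQ|_{\mathcal V_k}\big)^{-1}r_k .$$
By (H), $Q|_{\mathcal V_k}$ may be replaced with $\zeta Q|_{\mathcal V_k}$, and (3) yields $\mathbb E_k\ln|v_k^*z|\ge\ln\|r_k\|$. Now use $\|z_N\|^2\ge\sum_k|v_k^*z|^2$, the inequality of arithmetic and geometric means, and (10). This gives
$$\mathbb E\ln\|z_N\|^2\ge\ln N-2(1+\ell).$$
On the other hand, $z=\sum_j\rho^jQ^jf$, and invariance under $Q\mapsto\zeta Q$ makes the mixed terms of $\mathbb E\|z\|^2$ vanish. Hence
$$\mathbb E\|z\|^2=\frac1{1-\rho^2}\le1+\frac h{2\ell}\le3N .$$
By Jensen's inequality, the left side of (4) is at most $1+\ell+\frac12\ln3\le3\ell$. □

From now on, $\mathbb C^h$ is identified with $\mathbb R^{m_0}$, where $m_0:=2h=8N$. Then $Q$ is a real orthogonal matrix, $Q^*$ becomes $Q^T$, and $f$ is taken to be the first unit vector. The next lemma turns $B$ into the normal matrix of a linear program.

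**Lemma 4:** Let $N\ge2$, $1\le\ell\le L/13$ and $m_0\le m\le n/2$. Fix $\omega>0$ and a vector $d$ as in Lemma 2 with $q\le n/4$ and $\tau(d)\le3K/8$. Let the first $q$ coordinates be divided into blocks on which $d$ is constant. Assume that, for $Q$ in a set of probability at least $\frac34$, there is an $m_0\times n$ matrix $A_0$ such that

* its rows are orthonormal, vanish outside the blocks, and have sum zero on each block;
* $A_0D^2A_0^T=\omega B$.

Then $N_M\ge(N-2)/2$. If each product with $A_0$ or $A_0^T$ can be formed with one query, then also $N_A\ge N-2$.

**Proof:** Take $x,s$ from Lemma 2. Extend $A_0$ to an $m\times n$ matrix $A_1$ by fixed orthonormal rows that are supported on $q+1,\dots,n-1$ and have sum zero. This is possible since $n-q-2\ge n/2$. The matrix $A_1$ annihilates $x$, $s$, $\mathrm{Diag}(s)^{-1}e$ and $e_n$. Its normal matrix is $M_1=\omega B\oplus I$.

Extend $f$ by zeros. For small $\eta>0$, let $R=\mathrm{Diag}(\sqrt{1-\eta^2},1,\dots,1)$ and define
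$$A=RA_1+\eta fe_n^T,\qquad b=\eta f,\qquad y=-\eta f,\qquad c=s-\eta A^Tf .$$
Then $AA^T=I$, $Ax=b$, $A^Ty+s=c$ and $Ac=0$. For a fixed $\mu_+<\mu\le1$, system (1) has
$$M=RM_1R+\eta^2ff^T,\qquad rhs=(1-\mu_+)\eta f .$$
The norms $\|b\|=\eta$ and $\|c\|=(\|s\|^2-\eta^2)^{1/2}$ do not depend on $Q$. Scaling them to 1 preserves admissibility and changes (1) only by known factors.

As $\eta\to0$, $M$ tends to $M_1$ uniformly in $Q$, and the spectrum of $M_1$ lies in a fixed compact subset of $(0,\infty)$. Fix $\eta$ so small that every $\delta$-solution of $Mu=f$ is a $2\delta$-solution of $M_1u=f$. Its first $m_0$ components, multiplied by $\omega$, form a $2\delta$-solution of $Bu=f$. Moreover, $2\delta\le2\exp(-13\ell)\le\exp(-12\ell)$.

A method for (1) therefore solves the problem of Lemma 3 with probability at least $\frac34\cdot\frac12>\frac14$, and its simulation must use more than $N-2$ queries. A product with $M$ costs two queries. Under the additional assumption, a product with $A$ or $A^T$ costs one query, and one more query supplies $c$. Both bounds follow. □

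Thus these lower bounds hold for the actual Newton right-hand side at a strictly feasible iterate of a preprocessed problem. For $\sigma=1$ the iterate lies on the central path. The method may also be given $b$ and $y$ and, in the case of $N_A$, the vector $c$.

### 2.4 Bounds for products with the constraint matrix

**Theorem 2:** For linear programs with $m\le n/2$ and $\epsilon,\delta\le\frac12$,
$$1+N_A\asymp\min\Big\{m,\ \sqrt{\frac n{\sigma\epsilon}\ln\frac1\delta}\Big\}.$$
The upper bound is attained by a deterministic method with at most $\min\{m,\,2\sqrt{K\ln(2/\delta)}+2\}$ products.

**Proof:** With $m$ products, all of $A$ can be read. Alternatively, use CG with the preconditioner of Theorem 1. If $\kappa=\mathrm{cond}(M,H)$, the standard estimate bounds the relative error after $j$ steps by $2\exp(-2j/\sqrt\kappa)$. Each step takes two products, so that
$$k+2+\frac K{k+1}\ln\frac2\delta$$
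products suffice. Take $k+1=\lceil\sqrt{K\ln(2/\delta)}\,\rceil$, and read $A$ instead if $k\ge m$.

For the lower bound, first let $L\ge13$. Put $\ell=L/13$ and $N=\lfloor\alpha\min\{m,\sqrt{KL}\}\rfloor$, where $\alpha>0$ is a small absolute constant. If $N<2$, there is nothing to prove. Otherwise let
$$t=\frac{1+\rho}{1-\rho}\le1+\frac{m_0}\ell,\qquad p=m_0+1,\qquad q=2p .$$
Take two blocks of size $p$, with $d_i^2=t$ on the first and $d_i^2=1/t$ on the second. For small $\alpha$ we have $q\le n/4$ and
$$\tau(d)=p(t+1/t)\le2p+\frac{p\,m_0}\ell\le\frac K8+\frac K4. \tag{11}$$

Let $O_+$ and $O_-$ be fixed $m_0\times n$ matrices whose rows are orthonormal, have sum zero, and are supported on the first and second block, respectively. Define
$$A_0=\tfrac12(I-Q)\,O_++\tfrac12(I+Q)\,O_- . \tag{12}$$
A product with $A_0$ or $A_0^T$ takes one query. With $Z=Q+Q^T$,
$$A_0A_0^T=\tfrac14(2I-Z)+\tfrac14(2I+Z)=I$$
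and
$$A_0D^2A_0^T=\frac t4(2I-Z)+\frac1{4t}(2I+Z)=\frac{(1+\rho^2)I-\rho Z}{1-\rho^2}=\frac B{1-\rho^2}.$$
Lemma 4 gives $N_A\ge N-2$.

Now let $L<13$. Apply a method for accuracy $\delta$ to the current residual 37 times, each time followed by an exact line search in the $M$-norm. The line search and the new residual cost one product with $M$. No round increases the error, and each round halves it with conditional probability at least $\frac12$. With probability at least $\frac12$, at least 19 rounds succeed, and $2^{-19}<\exp(-13)$. The bound for $L=13$ therefore implies the bound for $L<13$. □

In particular, once $\epsilon\le nL/(\sigma m^2)$, no method saves more than a constant factor in the worst case over reading the whole matrix.

### 2.5 Bounds for products with the normal matrix

**Theorem 3:** For linear programs with $m\le n/2$ and $\epsilon,\delta\le\frac12$,
$$1+N_M\asymp\min\{m,\ (K^2L)^{1/3}\}.$$
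For every admissible system, $k$ steps of plain CG, started at zero, give a relative error of at most $\exp(-k^3/(2K^2))$ in the $M$-norm.

**Proof:** CG terminates within $m$ steps. Before termination, let $g_j$ be its residuals and $E_j=g_j^TM^{-1}g_j$ its squared errors. The vectors $\bar g_j=g_j/\|g_j\|$ are orthonormal. Put $\varphi_j=\bar g_j^TM^{-1}\bar g_j$ and $\psi_j=\bar g_j^TM\bar g_j$. A CG step is at least as good as an exact line search along $g_j$, so
$$E_{j+1}\le\Big(1-\frac1{\varphi_j\psi_j}\Big)E_j. \tag{13}$$
Since $AA^T=I$, interlacing gives $\mathrm{trace}(M^{\pm1})\le\mathrm{trace}(D^{\pm2})$. By Lemma 1 and the Cauchy–Schwarz inequality, $\sum_j\sqrt{\varphi_j\psi_j}\le K$. Hölder's inequality then yields $\sum_{j<k}1/(\varphi_j\psi_j)\ge k^3/K^2$. With (13), this proves the upper bound.

For the lower bound, we may assume $L\ge13$, as in the proof of Theorem 2. We may also assume that $N=\lfloor\alpha\min\{m,(K^2L)^{1/3}\}\rfloor\ge2$. Put $\ell=\min\{L/13,h\}$, so that $\rho>\frac14$ and $1-\rho\ge\ell/m_0$.

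Each eigenvalue $\exp(i\theta)$ of $Q$, with $|\theta|\le\pi$, corresponds to an eigenvalue
$$\lambda=(1-\rho)^2+4\rho\sin^2(\theta/2)$$
of $B$, and $\max\{\ell/m_0,|\theta|/\pi\}^2\le\lambda\le4$. Let $n_j$ be the number of eigenvalues of $B$ in $(4^{-j},4^{1-j}]$. It vanishes unless $0\le j\le J:=\lfloor\log_2(2m_0/\ell)\rfloor$. By invariance under $Q\mapsto\zeta Q$, the mean distribution of the angles $\theta$ is uniform. Hence $\mathbb E\,n_j\le2^{1-j}m_0$. Define
$$\kappa_j:=64\cdot2^{\min\{j,J-j\}/2}\,2^{-j}m_0\ \ge32 .$$
By Markov's inequality, the probability that $n_j>\kappa_j$ for some $j$ is at most $\frac1{32}\sum_{j=0}^J2^{-\min\{j,J-j\}/2}<\frac14$.

For each $j$, take two blocks of size $p_j=\lfloor\kappa_j\rfloor+1$, with $d_i^2=\omega4^{-j}$ on one and $d_i^2=\omega4^{1-j}$ on the other. Suppose that $n_j\le\kappa_j$ for all $j$, and write $B=\sum_i\lambda_iu_iu_i^T$ with orthonormal $u_i$. To each $\lambda_i\in(4^{-j},4^{1-j}]$, assign a vector $o_i$ in the first and a vector $o_i'$ in the second block with index $j$. All these vectors can be chosen orthonormal and with sum zero. Choose $\phi_i$ with $\lambda_i=4^{-j}\cos^2\phi_i+4^{1-j}\sin^2\phi_i$. Then
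$$A_0=\sum_iu_i\,(\cos\phi_i\,o_i+\sin\phi_i\,o_i')^T$$
has orthonormal rows, and $A_0D^2A_0^T=\omega B$.

It remains to bound $q$ and $\tau(d)$. For use in Section 3, this is done for block sizes $p_j\le2\kappa_j^{1/r}$ with $r\in\{1,2\}$; here $r=1$. The bounds $\kappa_j\le64\cdot2^{-j/2}m_0$ and $\kappa_j\le64\cdot2^{(J-3j)/2}m_0$ lead to geometric sums, and give
$$q=2\sum_jp_j\lesssim m_0^{1/r},\qquad\sum_j4^jp_j\lesssim m_0^{1/r}(m_0/\ell)^{2-1/r}.$$
Choosing $\omega=(m_0/\ell)^{1-1/(2r)}$, we obtain
$$\tau(d)\le\max\Big\{4\omega q,\ \frac2\omega\sum_j4^jp_j\Big\}\lesssim m_0^{1/r}(m_0/\ell)^{1-1/(2r)}. \tag{14}$$
For $r=1$, the right side is $\lesssim m_0+m_0^{3/2}L^{-1/2}\lesssim\alpha K$, and $q\lesssim\alpha n$. For small $\alpha$, Lemma 4 applies and gives $N_M\ge(N-2)/2$. □

For fixed $\sigma,\epsilon,\delta$ and $m=\lfloor n/2\rfloor$, the condition number alone thus guarantees $O(n)$ products. The true order is $n^{2/3}$ for products with $M$, and $n^{1/2}$ for products with $A$ and $A^T$.

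## 3 Semidefinite programs

Now consider
$$\min\ C\bullet X\mid\mathcal AX=b,\quad X\succeq0,$$
over symmetric $n\times n$ matrices. Given $X,S\succ0$, let $W\succ0$ be the Nesterov–Todd scaling point, defined by $WSW=X$. As in [5], the normal matrix is
$$M=\mathcal A\mathcal D_W\mathcal A^*,\qquad\mathcal D_W[Z]=WZW .$$
At a feasible iterate, $rhs=\mathcal AX-\mu_+\mathcal AS^{-1}$. With $\mu=X\bullet S/n$, the system is *admissible* if
$$\mathcal A\mathcal A^*=I,\qquad X^{1/2}SX^{1/2}\succeq\sigma\mu I,\qquad X\bullet S\ge\epsilon\|X\|_F\|S\|_F .$$
The numbers $N_A$ and $N_M$ are defined as before, with $\mathcal A,\mathcal A^*$ in place of $A,A^T$.

**Lemma 5:** Every admissible system satisfies $\|W\|_F\|W^{-1}\|_F\le K$ and $\|M\|_F\|M^{-1}\|_F\le K^2$.

**Proof:** Let $V=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2}$. Since $V^2$ is similar to $XS$, we have $V\succeq\sqrt{\sigma\mu}\,I$. Therefore $X\succeq\sqrt{\sigma\mu}\,W$ and $S\succeq\sqrt{\sigma\mu}\,W^{-1}$. It follows that
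$$\|W\|_F\|W^{-1}\|_F\le\frac{\|X\|_F\|S\|_F}{\sigma\mu}\le K .$$
If $d_1,\dots,d_n$ are the eigenvalues of $W$, those of $\mathcal D_W$ are $d_id_j$ for $i\le j$. Interlacing gives $\|M^{\pm1}\|_F\le\|W^{\pm1}\|_F^2$. □

The examples of Section 2 are transferred as follows. With $x,s$ from Lemma 2, take $X=\mathrm{Diag}(x)$ and $S=\mathrm{Diag}(s)$. This pair is admissible, and $W=\mathrm{Diag}(d)$. Vectors supported on a block are replaced by symmetric matrices supported on the corresponding diagonal block, and "sum zero" is replaced by "trace zero". On such matrices, $\mathcal D_W$ acts as multiplication by $d_i^2$. A block of size $p$ contributes the same amount to $\tau(d)$ as before, but now provides $p(p+1)/2$ dimensions. This accounts for the different exponents.

**Theorem 4:** Let $0\le k<n(n+1)/2$, and define the real number $p\ge1$ by $p(p+1)/2=k+1$.

(a) For every admissible system, $k$ products with $\mathcal A$ yield a positive definite matrix $H$ with $\mathrm{cond}(M,H)\le K^2/p^2$.

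(b) Let $\bar p=\lceil p\rceil$, and assume that $t:=(1-\epsilon)(1-2\bar p/n)K/\bar p-1\ge1$. Then the lower bound $t^2$ of Theorem 1(b) holds for semidefinite programs, with $m=\bar p(\bar p+1)$.

Hence (a) is asymptotically sharp as $\min\{n/p,1/\epsilon\}\to\infty$, provided that $p$ is an integer or $k\to\infty$. In the latter case, the bound is asymptotic to $n^2/(2k\sigma^2\epsilon^2)$.

**Proof:** (a) We first show that any $k+1$ eigenvalues of $\mathcal D_W$ have a sum of at most $\frac{p+1}2\|W\|_F^2$. The argument is a version, with loops, of Stanley's bound on the spectral radius of a graph [8].

Define a symmetric matrix $\Gamma$ by $\Gamma_{ij}=\Gamma_{ji}=1$ for each selected eigenvalue $d_id_j$ with $i<j$, by $\Gamma_{ii}=2$ for each selected eigenvalue $d_i^2$, and by zeros elsewhere. The sum in question is $\frac12d^T\Gamma d$. The vector $g=\Gamma e$ satisfies $e^Tg=p(p+1)$ and $(\Gamma g)_i\le e^Tg+g_i$. Hence
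$$(\Gamma^2-\Gamma)e\le p(p+1)\,e .$$
Take the scalar product with a nonnegative eigenvector for the largest eigenvalue $\lambda$ of $\Gamma$. This gives $\lambda^2-\lambda\le p(p+1)$, so $\lambda\le p+1$, as required. The same argument applies to $W^{-1}$.

Now repeat the proof of Theorem 1(a) in an orthonormal eigenbasis of $\mathcal D_W$. By Lemma 5, the middle expression in (2) is at most $\frac{p+1}2K$. The smallest of the $k+1$ terms on the left is therefore at most $K/p$.

(b) Use two blocks of size $\bar p$, with $d_i^2=t$ and $d_i^2=1/t$. Let $\mathcal A$ map a matrix to $Q$ times its coordinate vector with respect to orthonormal bases of the two blocks. Each block has dimension greater than $k$ and thus meets $\mathcal V_k$ nontrivially. The proof of Theorem 1(b) now applies. □

**Theorem 5:** For semidefinite programs with $m\le n(n+1)/4$ and $\epsilon,\delta\le\frac12$,
$$1+N_A\asymp\min\{m,\ (KL)^{2/3}\},\qquad1+N_M\asymp\min\{m,\ (K^4L^3)^{1/5}\}.$$
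The upper bounds are attained by deterministic methods, the second one by plain CG.

**Proof:** *Upper bound for $N_A$.* Again $m$ products suffice. In Theorem 4 we have $p^2\ge k+1$, so preconditioned CG needs at most $k+2+K\ln(2/\delta)/\sqrt{k+1}$ products. Take $k+1=\lceil(K\ln(2/\delta))^{2/3}\rceil$, and read $\mathcal A$ instead if $k\ge m$.

*Upper bound for $N_M$.* Use the notation of (13), and suppose that $E_k>\delta^2E_0$. Group the indices $j<k$ by the value of $\lfloor\ln(E_0/E_j)\rfloor$. There are at most $2L+1\le4L$ groups, each consisting of consecutive indices. For each group $T$,
$$\sum_{j\in T}\frac1{\varphi_j\psi_j}\le2,$$
because the last term is at most 1 and, by (13), so is the sum of the others.

For $i\le j$, the vector $M^{-1}(g_i-g_j)$ is the difference of the CG iterates with indices $j$ and $i$, and is orthogonal to $g_j$. Thus $g_i^TM^{-1}g_j=E_j$. For $i\le j$ in the same group, it follows that
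$$(\bar g_i^TM^{-1}\bar g_j)^2=\varphi_i\varphi_j\,E_j/E_i\ge\varphi_i\varphi_j/3 .$$
Put $\Phi_T=\sum_{i,j\in T}(\bar g_i^TM^{-1}\bar g_j)^2$ and $\Psi_T=\sum_{j\in T}\psi_j^2$. By Hölder's inequality,
$$|T|\le\Big(\sum_{j\in T}\frac1{\varphi_j\psi_j}\Big)^{2/5}\Big(\sum_{j\in T}\varphi_j\Big)^{2/5}\Psi_T^{1/5}\le(12\,\Phi_T\Psi_T)^{1/5}.$$
Since the $\bar g_j$ are orthonormal, $\sum_T\Phi_T\le\|M^{-1}\|_F^2$ and $\sum_T\Psi_T\le\|M\|_F^2$. Summing over the groups with Hölder's inequality, and using Lemma 5, gives
$$k\le(12K^4)^{1/5}(4L)^{3/5}<4(K^4L^3)^{1/5}.$$

*Lower bounds.* Lemma 4 carries over for $m\le n(n+1)/4$, with $e_n$ replaced by $e_ne_n^T$. There is room for the additional rows, because
$$\tfrac12(n-q-1)(n-q)-1\ge\tfrac14n(n+1)$$
for $q\le n/4$ and $n\ge22$. For smaller $n$, the lower bounds are trivial. As before, we may assume that $L\ge13$ and $N\ge2$. Note that for $p\ge2$, the matrices with trace zero on a block of size $p$ form a space of dimension at least $p^2/2$.

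For $N_A$, take $N=\lfloor\alpha\min\{m,(KL)^{2/3}\}\rfloor$ and $\ell=L/13$, and use (12) with two blocks of size $p=\lceil\sqrt{2m_0}\,\rceil$. Then $q\lesssim\sqrt\alpha\,n$ and $pm_0/\ell\lesssim\alpha^{3/2}K$. Hence (11) holds for small $\alpha$, and $N_A\ge N-2$.

For $N_M$, take $N=\lfloor\alpha\min\{m,(K^4L^3)^{1/5}\}\rfloor$, and use the construction in the proof of Theorem 3 with $p_j=\lceil\sqrt{2\kappa_j}\,\rceil\le2\sqrt{\kappa_j}$. Then $q\lesssim\sqrt\alpha\,n$, and (14) with $r=2$ gives
$$\tau(d)\lesssim m_0^{1/2}+m_0^{5/4}L^{-3/4}\lesssim\sqrt\alpha\,K .$$
For small $\alpha$ it follows that $N_M\ge(N-2)/2$. □

For example, let $m=\lfloor n^2/4\rfloor$ and $\epsilon=1/n$, with $\sigma$ and $\delta$ fixed. The condition number alone guarantees $O(n^2)$ products. The true order is $n^{8/5}$ for products with $M$, and $n^{4/3}$ for products with $\mathcal A$ and $\mathcal A^*$.
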